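# Privacy in elections: What do *k* tallies reveal?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Election commissions publish many exact tallies over overlapping groups of voters. We determine how many votes such a report can give away. Suppose that $n$ voters choose independently and uniformly between two candidates, that $k\le n/2$ tallies are fixed in advance, and that each voter is counted in at most $D\le k$ of them. Put $h=k\ln(Dn/k)$. When $h=o(n)$, the most revealing report increases the expected number of correctly guessed votes by
$$(1+o(1))\sqrt{\frac{nh}{2\pi\ln(n/h)}}.$$

We also prove an upper bound, of the same order as the case $D=k$, for arbitrary ballots, arbitrary independent priors and adaptively chosen tallies. It covers the count sheets of instant run-off elections, and it limits the number of voters exposed to a signature attack whatever the size of the electorate.

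## 1. Introduction

A published election result is rarely a single count. The same ballots are tallied by polling place, by voting method and by district, and in a preferential election they are tallied again after each elimination. Each figure may describe a large group of voters, and yet the figures together may describe much smaller ones.

McIver, Rabehaja, Wen and Morgan [15] used Quantitative Information Flow (QiF) to measure the risk in reporting one batch of votes. They showed that the leakage vanishes as the batch grows, and asked when reports should be consolidated and how the choice of published aggregates affects privacy. Answering this for a whole report requires a rule for how exact tallies compose.

For disjoint batches the leakages add. With two equally likely candidates, $k$ equal batches let an adversary guess about $\sqrt{nk/2\pi}$ more votes than he could by chance. For overlapping tallies the standard tool is to count the published bits, which gives an upper bound of order $\sqrt{nk\ln n}$. These estimates differ by an unbounded factor.

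Are the extra bits of any use to the adversary?

We show that neither estimate is right in general. Our contributions are as follows.

1. For two candidates, the uniform prior and fixed tallies, we find the worst-case leakage with its sharp constant, for every degree of overlap, whenever $h=o(n)$ (Theorem 4.1). This gives the size below which an electorate is too small for $k$ tallies (Corollary 4.3).
2. We bound the leakage for all independent priors, all types of ballot and adaptively chosen tallies. The bound is optimal up to a constant factor when $k\ln n=o(n)$ (Theorem 4.2).
3. We deduce, in the setting of item 1, that bounded overlap costs nothing to first order. For independent voters we also bound how many can be exposed to a signature attack (Section 5).

These results concern the electorate as a whole. They do not say that every individual is safe: two tallies that differ by one voter reveal her vote.

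## 2. Related work

We use the gain functions of Alvim et al. [2] and the counting gain of [15]. The privacy of exact aggregates under random data has been studied as noiseless privacy [5], and for voting rules in [13]. Hillebrand et al. [10] study the alternative of announcing a differentially private winner. Williams et al. [18] analyse signature attacks on published rankings.

Recovering *all* votes from tallies is the coin weighing problem. For fixed weighings the threshold is $(2+o(1))n/\log_2 n$ [8, 12]. We determine how much can be recovered well below that threshold. Our lower bounds combine the Möbius inversion of Lindström [12] (see also Bshouty [7]) with random weighings in the style of [8].

The same logarithmic gap appears when a test set is reused in machine learning. Attacks achieve bias of order $\sqrt{k/n}$, and description length gives $O(\sqrt{k\ln n/n})$ [6]. The multiclass results of [1, 9] are likewise tight only up to logarithms. Section 5.3 closes the gap for binary labels.

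Our upper bound for fixed tallies is a rate–distortion bound for encoders that are linear over an arbitrary abelian group. Ancheta [3] treated linearity over the binary field. The proof borrows the projection argument behind Stam's inequality [11, 14] and the chain rule used for area theorems [4]. The passage to general priors is the paired-sample device of Steinke and Zakynthinou [17]. Adaptive tallies need a separate argument, since the independence on which the projection relies is lost.

## 3. Review of quantitative information flow

Let $\pi$ be a prior on the list $b=(b_1,\dots,b_n)$ of ballots, each drawn from a finite set. A gain function $g(w,b)$ rewards the guess $w$. The prior vulnerability $V_g[\pi]$ is the largest expected gain. The posterior vulnerability $V_g[\pi\triangleright R]$ is the largest expected gain when $w$ may depend on the output of a channel $R$. The additive and multiplicative leakages are
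$$\mathcal L^+_g[\pi,R]=V_g[\pi\triangleright R]-V_g[\pi],\qquad \mathcal L_g[\pi,R]=V_g[\pi\triangleright R]/V_g[\pi].$$

**Definition 3.1.** A *counting gain* has the form $g(w,b)=\sum_e g_e(w_e,b_e)$, where $0\le g_e\le1$ and the guesses $w_e$ are chosen separately.

The main example is $\#\alpha$, the number of correctly guessed votes. Guessing whom each voter did not choose is another.

### 3.1. Tallies as reporting channels

**Definition 3.2.** A *tally* is a sum $\sum_e\phi_e(b_e)$ in which each $\phi_e$ takes values in $\{0,1\}$. A *$k$-tally report* publishes $k$ tallies exactly. It is *fixed* if they are chosen in advance. It is *adaptive* if each may depend on the values of the earlier ones and on public coins independent of the ballots.

The number of postal voters who ranked a given candidate first is a tally. To see why overlap is delicate, take four votes in $\{0,1\}$ and publish
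$$b_1+b_2+b_3,\qquad b_1+b_2+b_4,\qquad b_1+b_3+b_4.$$
Over the reals these equations determine no vote. However, the parity of their sum is $b_1$, and the other three votes then follow.

**Definition 3.3.** Let $\upsilon$ be the uniform prior on $\{0,1\}^n$. Consider fixed reports that publish $\sum_{e\in S}b_e$ for $k$ sets $S$ of voters, each voter lying in at most $D$ of the sets. We write $G(n,k,D)$ for the largest value of $\mathcal L^+_{\#\alpha}[\upsilon,R]$ over these reports.

The corresponding multiplicative leakage is $1+2G(n,k,D)/n$. Throughout, $C$ denotes an absolute constant that may change from line to line.

## 4. Privacy principles for many tallies

### 4.1. The law of overlapping tallies

**Theorem 4.1.** *Let $1\le D\le k\le n/2$ and $h=k\ln(Dn/k)$. Uniformly as $h/n\to0$,*
$$G(n,k,D)=(1+o(1))\sqrt{\frac{nh}{2\pi\ln(n/h)}}.$$

**Proof.** The upper bound is in Appendix B and the lower bound is in Appendix D. □

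The report has entropy at most about $h/2$. An arbitrary channel of that entropy could leak on the order of $\sqrt{nh}$ votes, so the factor $\ln(n/h)$ is a protection specific to sums. Informally, if a sum gives a small advantage on a voter, it gives twice the squared advantage to someone who already knows half of the other votes. The report must pay the same amount of entropy at each of about $\log_2(n/h)$ successive halvings.

The next theorem shows that richer ballots, better informed adversaries and adaptive reporting can increase the worst case by at most a constant factor.

**Theorem 4.2.** *Let $n,k\ge1$ and $h=k\ln(n+1)$. For every prior $\pi$ under which the ballots are independent, every counting gain $g$ and every adaptive $k$-tally report $R$,*
$$\mathcal L^+_g[\pi,R]\le C\sqrt{\frac{nh}{\ln(2+n/h)}}.$$

**Proof.** In Appendix C. □

Theorem 4.1 with $D=k$ shows that this is optimal up to $C$ when $h=o(n)$.

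### 4.2. The size of a small electorate

**Corollary 4.3.** *Fix $c>0$, let $1\le D\le k$, and put*
$$n=\left\lfloor c\,\frac{2k}{\pi\varepsilon^2}\left(1+\frac{\ln D}{2\ln(1/\varepsilon)}\right)\right\rfloor .$$
*As $\varepsilon\to0$, the worst multiplicative leakage in the setting of Definition 3.3 is $1+(1+o(1))\,\varepsilon/\sqrt c$, uniformly in $k$ and $D$.*

**Proof.** We have $\ln(Dn/k)\sim\ln D+2\ln(1/\varepsilon)$. Hence $n/h\sim c/(\pi\varepsilon^2\ln(1/\varepsilon))$ and $\ln(n/h)\sim2\ln(1/\varepsilon)$. Substitute in Theorem 4.1. □

Thus keeping the leakage to $1+\varepsilon$ takes about $2/(\pi\varepsilon^2)$ voters per tally when the batches are disjoint. The worst overlap multiplies that number by $1+\ln D/(2\ln(1/\varepsilon))$.

## 5. Case studies

### 5.1. First-past-the-post

Reporting a two-candidate contest by polling place, by voting method and by district has $D=3$. More generally, suppose that $n/k\to\infty$ and $\ln D=o(\ln(n/k))$. Theorem 4.1 then gives
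$$G(n,k,D)\sim\sqrt{nk/2\pi}.$$
Under the uniform prior, no such arrangement leaks more, to first order, than $k$ disjoint equal batches.

Heavy overlap does matter. For $D=k=n^\gamma$ with $0<\gamma<1$, the worst leakage is larger by the factor $(1-\gamma)^{-1/2}$. This factor is unbounded as $\gamma$ approaches 1.

### 5.2. Instant run-off and signature attacks

Call voter $e$ *$\delta$-exposed* if $\mathcal L^+_{g_e}[\pi,R]\ge\delta$. In a signature attack, $g_e$ rewards a correct verdict on whether she cast the ranking demanded of her.

**Corollary 5.1.** *Under the assumptions of Theorem 4.2, for $0<\delta\le1$ the number of $\delta$-exposed voters is at most*
$$\frac{Ck}{\delta^2}\left(1+\frac{\ln k}{\ln(2/\delta)}\right).$$

**Proof.** Suppose there are $J\ge1$ such voters. Reveal all the other ballots. This cannot lower the posterior vulnerability of the $J$ voters, and by independence it leaves their prior unchanged. Apply Theorem 4.2 to them.

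With $x=J/(k\ln(J+1))$ we obtain $x\ln(2+x)\le C\delta^{-2}$. Hence $J/\ln(J+1)\le Ck\delta^{-2}/\ln(2/\delta)$, and solving for $J$ gives the claim. □

The count sheet of an instant run-off election with $m$ candidates is an adaptive report with $k\le m(m+1)/2$. If voters act independently, a coercer therefore obtains any fixed advantage against only $O(m^2\log m)$ of them, although there are $m!$ possible signatures.

### 5.3. Reuse of a test set

Let a test set have $n$ independent uniform binary labels. The number of labels that a classifier gets right is a tally. Conversely, $k+1$ accuracy queries supply any $k$ subset counts, by comparison with the all-zero classifier.

For $k\ge2$ and $k\ln n=o(n)$, Theorems 4.1 and 4.2 therefore show that the best expected accuracy obtainable after $k$ adaptive queries is
$$\frac12+\Theta\left(\sqrt{\frac kn\cdot\frac{\ln n}{\ln\big(n/(k\ln n)\big)}}\right).$$

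## 6. Discussion and conclusions

We have shown how the leakage of exact tallies composes. For two candidates under the uniform prior, its worst case is determined by the number of voters, the number of tallies and the logarithm of the overlap. For independent voters in general, an upper bound can be read off from the first two numbers alone.

Several limits remain. We have not determined the sharp constant for adaptive reports or for general priors, nor the leading constant when $h$ is proportional to $n$. The error terms in Theorem 4.1 decay slowly, so a particular small report should still be examined directly. Independence is essential: if everyone copies one unknown vote, a single tally reveals all the ballots. Finally, totals weighted by fractional transfer values are not tallies in the sense of Definition 3.2.

## Detailed proofs

In Appendices A–C, $X$ is uniform on $\{0,1\}^n$, $\sigma_i=2X_i-1$, and $T$ is a function of $X$ with entropy $H$ in nats. Put
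$$a_i=\mathbb E\,\big|\mathbb E[\sigma_i\mid T]\big|.$$
The best guess of $X_i$ is right with probability $(1+a_i)/2$, so the additive leakage for $\#\alpha$ is $\frac12\sum_i a_i$.

## Appendix A. Entropy and side information

For a voter $i$ and a set $U$ of other voters, let $\mathcal F_U$ be generated by $T$ and the votes outside $U\cup\{i\}$. Define
$$m_U=\mathbb E[\sigma_i\mid\mathcal F_U],\qquad \Delta_i(U)=\mathbb E\,m_U^2 .$$
Let $\Delta_i(j)$ be the average of $\Delta_i(U)$ over sets of size $j$, and put $S_i=\sum_{j=0}^{n-1}\Delta_i(j)$. Shrinking $U$ enlarges $\mathcal F_U$, so $\Delta_i(j)$ is non-increasing in $j$.

**Lemma A.1.** *We have $\frac1n\sum_iS_i\le2H$ and $a_i^2\le S_i/n$.*

**Proof.** Expand $H=I(X;T)$ by the chain rule, taking the voters in uniformly random order. If $U$ is the set of voters after $i$, the term for $i$ is $\ln2-H(X_i\mid\mathcal F_U)$. By Pinsker's inequality this is at least $\Delta_i(U)/2$. Averaging over the order gives the first claim. The second follows from $a_i^2\le\Delta_i(n-1)\le S_i/n$. □

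## Appendix B. The upper bound in Theorem 4.1

**Lemma B.1.** *For independent centred random variables $\xi_l$,*
$$\mathbb E\Big|\sum_l\xi_l\Big|\le\sqrt{\frac2\pi\sum_l\mathbb E\xi_l^2}+C\Big(\sum_l\mathbb E|\xi_l|^3\Big)^{1/3}.$$

**Proof.** Let $\tau^3=\sum_l\mathbb E|\xi_l|^3$, which we may assume positive and finite, and let $f(x)=\sqrt{x^2+\tau^2}$. Then $|x|\le f(x)\le|x|+\tau$ and $|f'''|\le C/\tau^2$. Replace the $\xi_l$ one at a time by centred Gaussians with the same variances. By Taylor's theorem, this changes $\mathbb Ef(\sum\xi_l)$ by at most $C\tau$ in total. A standard Gaussian has mean absolute value $\sqrt{2/\pi}$. □

**Proposition B.2.** *Let $T=\sum_eX_ev_e$, where the $v_e$ lie in an abelian group. Suppose that $\eta n\ge\max(2H,1)$. Then, uniformly as $\eta\to0$,*
$$\frac1n\sum_ia_i\le(1+o(1))\sqrt{\frac{2\eta}{\pi\ln(1/\eta)}}.$$

**Proof.** *Step 1: disjoint groups give independent evidence.* Fix $i$. By linearity, $m_U$ is a function of $X_iv_i+\sum_{e\in U}X_ev_e$. Since $\mathbb Em_U=0$ and $\mathbb E[m_U\sigma_i]=\Delta_i(U)$, we have $\mathbb E[m_U\mid\sigma_i]=\Delta_i(U)\sigma_i$. Put
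$$\xi_U=m_U-\Delta_i(U)\sigma_i .$$
Then $|\xi_U|\le2$ and $\mathbb E\xi_U^2\le\Delta_i(U)$. For disjoint sets $U_l$, the variables $\xi_{U_l}$ are independent and centred conditionally on $\sigma_i$.

If $U_l\subseteq U$, the tower property gives $\mathbb E[\xi_{U_l}\mid\mathcal F_U]=(1-\Delta_i(U_l))m_U$. So for $p\ge1$,
$$\|m_U\|_p\sum_l\big(1-\Delta_i(U_l)\big)\le\Big\|\sum_l\xi_{U_l}\Big\|_p. \tag{1}$$

*Step 2: discarding a few voters.* Put $L=\ln(1/\eta)$ and $K=L^2$. By Lemma A.1, at most $n/K$ voters have $S_i>K\eta n$. By Cauchy–Schwarz, their contribution to $\frac1n\sum a_i$ is at most $\sqrt{\eta/K}=o(\sqrt{\eta/L})$.

Fix any other voter $i$, and put $j_0=\lceil K^2\eta n\rceil$. Monotonicity gives $\Delta_i(j)\le1/K$ for all $j\ge j_0$.

*Step 3: a third moment bound.* Let $j_0\le j\le n/K^{12}$ and $r'=\lfloor j/j_0\rfloor$. Call a $j$-set $U$ *regular* if it contains $r'$ disjoint $j_0$-sets whose values of $\Delta_i$ average at most $1/2$. Choosing these subsets at random and applying Markov's inequality shows that a random $j$-set is regular with probability at least $1-2/K$.

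A sum of $r'$ independent centred variables bounded by 2 has $L^4$ norm at most $C\sqrt{r'}$. For regular $U$, inequality (1) therefore gives $\|m_U\|_4\le C/\sqrt{r'}$. Hence
$$\|\xi_U\|_3\le2\|m_U\|_4\le C\sqrt{j_0/j}.$$

*Step 4: one scale.* Choose $r=\lfloor(n-1)/j\rfloor$ disjoint random $j$-sets avoiding $i$. Apply (1) to the regular ones, with $p=1$ and with $U$ the set of all voters other than $i$, so that $\|m_U\|_1=a_i$. Use Lemma B.1 conditionally on $\sigma_i$. Then average over $\sigma_i$ and over the sets, using Jensen's inequality. This gives
$$(1-3/K)\,r\,a_i\le\sqrt{\tfrac2\pi\,r\,\Delta_i(j)}+Cr^{1/3}\sqrt{j_0/j}.$$
Here $r\sim n/j\ge K^{12}$. After division by $r$, the last term is at most $Cr^{-1/6}\sqrt{j_0/n}\le C\sqrt\eta/K$. Therefore
$$\Delta_i(j)\ge(1-o(1))\,\frac{\pi n}{2j}\Big((1-3/K)a_i-C\sqrt\eta/K\Big)_+^2 .$$

*Step 5: all scales.* The sum of $1/j$ over $j_0\le j\le n/K^{12}$ is $(1+o(1))L$. Summing the last inequality gives
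$$a_i\le(1+o(1))\sqrt{\frac{2S_i}{\pi nL}}+\frac{C\sqrt\eta}{K}.$$
Finally average over $i$, using $\frac1n\sum_i\sqrt{S_i/n}\le\sqrt\eta$. □

**Proof of the upper bound.** An integer variable of variance $V$ has entropy at most $\frac12\ln(2\pi e(V+1/12))$. A tally of $n_j$ voters therefore has entropy at most $\frac12\ln(6(n_j+1))$.

Since $\sum_jn_j\le Dn$, concavity gives $2H\le k\ln(6(Dn/k+1))$. The hypotheses force $n/k\to\infty$, so this bound is $(1+o(1))h$. Apply Proposition B.2 in the group $\mathbb Z^k$ with $\eta\sim h/n$, and multiply by $n/2$. □

## Appendix C. Proof of Theorem 4.2

Let $T$ now be the transcript of $k$ deterministic, adaptively chosen linear forms in $X$ with coefficients in $\{-1,0,1\}$. Each transcript $\lambda$ specifies a system $A_\lambda x=y_\lambda$, and $T=\lambda$ exactly when $X$ solves it.

Two different transcripts first diverge by giving different values to the same form. Their solution sets are therefore disjoint *in all of $\mathbb Z^n$*. We exploit this by letting one voter cast a fictitious vote of large magnitude.

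**Lemma C.1.** *Let $U_1,\dots,U_r$ be disjoint sets of voters avoiding $i$, and let $\Delta=\frac1r\sum_l\Delta_i(U_l)$. Then*
$$a_i\le C\big(\sqrt{\Delta/r}+\Delta+r^{-3/2}\big).$$

**Proof.** We may assume $r\ge16$. Put $\kappa=\Delta+r^{-2}$. For $t\in\mathbb Z$, let $P_t(\lambda)$ be the probability that $X$, with its $i$th coordinate replaced by $t$, solves the system $\lambda$. Then
$$\sum_\lambda P_t(\lambda)\le1,\qquad a_i=\sum_\lambda\big(P_0(\lambda)-P_1(\lambda)\big)_+ .$$
Let $v$ be column $i$ of $A_\lambda$. Transcripts with $v=0$ contribute nothing to $a_i$, and we omit them below.

*Step 1: decomposition into progressions.* Given $\lambda$, let $p_l$ be the unconditioned law of $z_l=A_\lambda X_{U_l}$, the contribution of group $l$. For each $\tau>0$, split $\{z:p_l(z)>\tau\}$ into maximal progressions with difference $v$. Let $c_l(I)$ be the Lebesgue measure of the set of $\tau$ for which $I$ occurs. Then
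$$p_l=\sum_Ic_l(I)\mathbf 1_I .$$
The progressions beginning at $z$ have total weight $(p_l(z)-p_l(z-v))_+$. Those ending at $z$ have total weight $(p_l(z)-p_l(z+v))_+$.

A *frame* $\omega$ consists of $\lambda$, the votes outside $\{i\}\cup\bigcup_lU_l$, and progressions $I_1,\dots,I_r$. Its weight $c(\omega)$ is the prior probability of those votes times $\prod_lc_l(I_l)$.

A *point* of the frame is a choice of $z_l\in I_l$ for every $l$. It has *level* $t$ if it solves the system when voter $i$ casts $t$. Moving one $z_l$ backwards by $v$ raises the level by one. Let $\Phi_\omega(t)$ be the number of points of level $t$.

Summing $c(\omega)\Phi_\omega(t)$ over the frames of $\lambda$ gives $P_t(\lambda)$. Consequently
$$\sum_\omega c(\omega)\Phi_\omega(t)\le1\qquad\text{for every }t\in\mathbb Z. \tag{2}$$
Unless it vanishes identically, $\Phi_\omega$ is a convolution of indicators of integer intervals. It is therefore log-concave with no internal zeros.

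Let $\mathbb P_0$ give mass $c(\omega)$ to each level-0 point of each frame, and write $\mathbb E_0$ for its integral. Its total mass is at most 1, and
$$a_i\le\mathbb E_0\,\vartheta,\qquad\text{where }\vartheta=\big(1-\Phi_\omega(1)/\Phi_\omega(0)\big)_+ . \tag{3}$$

*Step 2: most progressions are long.* Draw $X$, and hence $\lambda$. Then draw each $I_l\ni z_l$ independently, with probability $c_l(I_l)/p_l(z_l)$. Each point of level 0 or 1 in $\omega$ occurs with probability $c(\omega)/2$.

Call group $l$ *blocked* if the level is 0 and $z_l$ begins $I_l$, or if the level is 1 and $z_l$ ends $I_l$. Put $z_l'=z_l+\sigma_iv$. Given $X$, the groups are blocked independently, with probabilities
$$\Big(1-\frac{p_l(z'_l)}{p_l(z_l)}\Big)_+\le2\,\frac{|p_l(z_l)-p_l(z'_l)|}{p_l(z_l)+p_l(z'_l)}=2|m_{U_l}|.$$
Let $B$ be the fraction of blocked groups, with $B=0$ on omitted transcripts. Then
$$\mathbb EB^2\le4\Delta+2\sqrt\Delta/r\le5\kappa .$$

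Fix a frame of positive probability and two groups $l\ne l'$. From a level-0 point move $z_l$ backwards, and from a level-1 point move $z_{l'}$ forwards, whenever this is possible. These moves partition the points of levels 0 and 1 into chains of at most $2|I_l|$ points. Each chain ends where $l$ or $l'$ is blocked. Thus, given the frame, one of the two is blocked with probability at least $1/(2|I_l|)$. Summing over $l$, with $l'=l+1$ cyclically, gives
$$\mathbb E[B\mid\omega]\ge\frac1{4r}\sum_l\frac1{|I_l|}.$$

Fix an integer $W\ge1$. Call a frame *long* if at least $r/2$ of its progressions have $2W$ or more elements. Any other frame has $\mathbb E[B\mid\omega]\ge1/(16W)$, so
$$\mathbb P_0(\omega\text{ is not long})\le CW^2\kappa. \tag{4}$$

*Step 3: a large fictitious vote.* At a level-0 point, let $u$ be the number of groups that can move $W$ steps backwards within their progressions. Let $d$ be the number that can move $W$ steps forwards.

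Moving any $s$ of the latter groups forwards gives a point of level $-sW$. At that point at most $u+s$ groups can move backwards. Give each such move the weight $1/\binom{u+s}{s}$. Every target then receives total weight at most 1. The same count applies in the opposite direction with $s=1$, so
$$\Phi_\omega(-sW)\ge\sum\frac{\binom ds}{\binom{u+s}s},\qquad \Phi_\omega(W)\ge\sum\frac u{d+1}, \tag{5}$$
where both sums run over the level-0 points of $\omega$.

Take $s=\lceil\sqrt r\rceil\ge4$. By (2) and (5),
$$\mathbb E_0\left[\Big(\frac{(d-s)_+}{u+s}\Big)^s\right]\le1 .$$
When $\zeta=d-u-2s$ is positive, the integrand is at least $(1+\zeta/2r)^s\ge\binom s4(\zeta/2r)^4$. It follows that $\xi=(d+1-u)_+$ satisfies
$$\mathbb E_0\,\xi^4\le Cr^2. \tag{6}$$

*Step 4: from $W$ steps to one.* In a long frame, $u+d\ge r/2$. If $\xi>0$ then $d\ge u$, and hence $d\ge r/4$. In all cases $u/(d+1)\ge1-4\xi/r$.

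Let $\bar\xi$ be the average of $\xi$ over the level-0 points of the frame. Suppose that $\bar\xi\le x\sqrt r$, where $0<x\le\sqrt r/8$. Log-concavity and (5) give
$$\frac{\Phi_\omega(1)}{\Phi_\omega(0)}\ge\Big(\frac{\Phi_\omega(W)}{\Phi_\omega(0)}\Big)^{1/W}\ge\Big(1-\frac{4x}{\sqrt r}\Big)^{1/W}\ge1-\frac{8x}{W\sqrt r}.$$
Combining this with (4) and (6), and using Jensen's and Markov's inequalities,
$$\mathbb P_0\Big(\vartheta>\frac{8x}{W\sqrt r}\Big)\le C\big(W^2\kappa+x^{-4}\big). \tag{7}$$

*Step 5: integration.* Put $Y=\kappa^{-3/4}/512$. If $Y<1$, then $\kappa$ is bounded below and the lemma is trivial. For $1\le y\le Y$, choose
$$W=\lfloor y^{-2/3}\kappa^{-1/2}\rfloor,\qquad x=y^{1/3}.$$
Then $W\ge1$, and $x\le\sqrt r/8$ because $\kappa\ge r^{-2}$. Inequality (7) becomes
$$\mathbb P_0\big(\vartheta>16y\sqrt{\kappa/r}\big)\le Cy^{-4/3}.$$
Integrating up to $Y$, and using $\vartheta\le1$ beyond it, gives $\mathbb E_0\vartheta\le C\sqrt{\kappa/r}+C\kappa$. The lemma follows from (3). □

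**Lemma C.2.** *With $h=k\ln(n+1)$, we have $\sum_ia_i\le C\sqrt{nh/\ln(2+n/h)}$.*

**Proof.** Each form takes at most $n+1$ values on the cube, so $H\le h$. Put $\eta=2h/n\ge1/n$. We may assume that $\eta$ is below a small absolute constant, since otherwise $\sum a_i\le n$ suffices.

Write $\bar\Delta(j)=\frac1n\sum_i\Delta_i(j)$. By Lemma A.1, $\sum_j\bar\Delta(j)\le\eta n$. The sum of $1/j$ over $n\eta^{0.45}\le j\le n\eta^{0.4}$ is at least $\ln(1/\eta)/25$. Hence some $j$ in that range satisfies
$$j\,\bar\Delta(j)\le25\,\eta n/\ln(1/\eta).$$

Apply Lemma C.1 with $r=\lfloor(n-1)/j\rfloor\ge n/2j$ disjoint random $j$-sets, and average over the sets and over $i$. We obtain
$$\frac1n\sum_ia_i\le C\Big(\sqrt{\eta/\ln(1/\eta)}+\eta^{0.55}+\eta^{0.6}\Big)\le C\sqrt{\eta/\ln(1/\eta)}.\qquad□$$

**Proof of Theorem 4.2.** For each voter draw two independent ballots $b_e^0,b_e^1$ from her prior, and let her cast $b_e^{X_e}$. The unused ballot has the same prior and is independent of the report. So any guessing rule $w$ satisfies
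$$\mathbb E\,g_e\big(w_e,b_e^{1-X_e}\big)\le V_{g_e}[\pi].$$
The rule's gain on voter $e$ therefore exceeds $V_{g_e}[\pi]$ by at most
$$\mathbb E\big[\sigma_e\big(g_e(w_e,b_e^1)-g_e(w_e,b_e^0)\big)\big].$$

Condition on all the pairs and on the public coins. Each tally is now a known constant plus a linear form in $X$ with coefficients in $\{-1,0,1\}$. The factor multiplying $\sigma_e$ is a function of the transcript and is at most 1 in absolute value. The conditional expectation is thus at most $a_e$. Sum over $e$ and apply Lemma C.2. □

## Appendix D. The lower bound in Theorem 4.1

Divide the voters into $d$ blocks of size $s=\lfloor n/d\rfloor\to\infty$, guessing arbitrarily for any left over. An adversary who knows the block counts $z_1,\dots,z_d$ can guess the majority in each block. By the central limit theorem his expected extra gain is
$$\sum_j\mathbb E|z_j-s/2|=(1+o(1))\sqrt{nd/2\pi}. \tag{8}$$

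First take $D=k$, so that $h=k\ln n$. We show that $k$ tallies essentially reveal $d\sim h/\ln(n/h)$ block counts. By passing to subsequences, we may assume that $\ln k/\ln n\to\gamma\in[0,1]$.

**Case $\gamma=0$.** Here $h/\ln(n/h)\sim k$, so it suffices to publish $k$ disjoint blocks.

**Case $0<\gamma<1$.** Put
$$\nu=\lfloor\log_2(k/\ln k)\rfloor,\qquad t=\lfloor k/2^\nu\rfloor,\qquad q=\lfloor\nu/2-\nu^{2/3}\rfloor,\qquad Q=2^q.$$
Let $M$ be the least power of two with $M\ge4\sqrt{(n/k)\ln n}$, and put $p=\lfloor tq/\log_2M\rfloor$.

All but a fraction $o(1)$ of the sets $A\subseteq\{1,\dots,\nu\}$ have $|A|>q$. Assign $t+p$ blocks to each of these sets. Since $t\to\infty$, the number of blocks is
$$d\sim k\Big(1+\frac q{\log_2M}\Big)\sim\frac{k\ln n}{\ln(n/k)}\sim\frac h{\ln(n/h)}.$$
In particular $s\le2n/k$ for large $n$. By Hoeffding's inequality, with probability at least $1-2/n$ all block counts lie in a known range of $M$ consecutive integers. Assume that they do.

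Write $c_0,\dots,c_{p-1},u_1,\dots,u_t$ for the counts of the blocks assigned to $A$, and put $u_0=0$. For $1\le j\le t$ define
$$E_j=u_{j-1}+Qu_j+\sum_{\substack{0\le i<p\\ Q^{j-1}\le M^i<Q^j}}\frac{M^i}{Q^{j-1}}\,c_i .$$
All coefficients are integers between 0 and $Q$. The sum $\sum_j(-Q)^{j-1}E_j$ telescopes to $\sum_i\pm M^ic_i\pm Q^tu_t$, with known signs. As $M^p$ divides $Q^t$, reducing modulo $M,M^2,\dots,M^p$ determines $c_0,\dots,c_{p-1}$ in turn. The forms $E_1,\dots,E_t$ then determine $u_1,\dots,u_t$.

It remains to obtain the $E_j$ from tallies. We use $t2^\nu\le k$ tallies $Y(j,x)$, indexed by $1\le j\le t$ and $x\subseteq\{1,\dots,\nu\}$.

Suppose that a block of $A$ has coefficient $w$ in $E_j$. Choose $w$ subsets of $A$ whose sizes have the parity of $|A|$. This is possible because $2^{|A|-1}\ge Q$. Include the block in $Y(j,x)$ exactly when $x\cap A$ is one of the chosen subsets. In the alternating sum
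$$\sum_{x\subseteq A'}(-1)^{|A'|-|x|}\,Y(j,x),$$
that block has coefficient 0 unless $A'\subseteq A$, and coefficient $w$ when $A'=A$.

Processing the sets in order of decreasing size, and subtracting the blocks already found, therefore recovers every $E_j$ and every block count. The exceptional event costs at most 2 votes in expectation, so (8) gives the claim.

**Case $\gamma=1$.** Fix $0<\varepsilon<1$, and put $L=\ln(n/h)$ and $d=\lfloor(1-\varepsilon)h/L\rfloor$. Then $\ln s\sim L$ and $\ln d\sim\ln n$. Let
$$\mathcal Z=\Big\{z\in\mathbb Z^d:\sum_j(z_j-s/2)^2\le ds\Big\}.$$
By Chebyshev's inequality, the true counts lie in $\mathcal Z$ with probability $1-o(1)$. Comparison with the volume of a ball gives $|\mathcal Z|\le(C\sqrt s)^d$.

Include each block in each tally independently with probability $1/2$. Erdős's form of the Littlewood–Offord lemma [16] says that a uniformly random subset sum of $m$ non-zero reals takes any given value with probability at most $\binom m{\lfloor m/2\rfloor}2^{-m}\le m^{-1/2}$.

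Consider the members of $\mathcal Z$ that differ from the true counts in at least $\varepsilon d$ places and yet give the same tallies. Their expected number is at most
$$(C\sqrt s)^d(\varepsilon d)^{-k/2}=\exp\big(-(\varepsilon-o(1))h/2\big)\to0 .$$
So for some fixed choice of tallies, with probability $1-o(1)$, the true counts lie in $\mathcal Z$ and every consistent member of $\mathcal Z$ is wrong in fewer than $\varepsilon d$ blocks.

The adversary guesses block majorities from any consistent member. A wrong block costs at most $2|z_j-s/2|$ votes relative to (8). By Cauchy–Schwarz, the total loss is at most $2\sqrt\varepsilon\,d\sqrt s$ on the good event, and its expectation over the bad event is $o(d\sqrt s)$. Letting $\varepsilon\to0$ gives the claim.

**General $D$.** Split $k$ into $\lceil k/D\rceil$ parts $k_j$, as equal as possible, so that $D/3\le k_j\le D$. Give part $j$ its own $n_j=\lfloor nk_j/k\rfloor$ voters, and apply the construction above within each part. Each voter is then counted at most $D$ times.

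Since $\ln n_j=\ln(Dn/k)+O(1)$, we have $k_j\ln n_j\sim hk_j/k$ uniformly in $j$. Part $j$ therefore contributes
$$(1+o(1))\,\frac{k_j}k\sqrt{\frac{nh}{2\pi\ln(n/h)}}.$$
Summing over the parts completes the proof of Theorem 4.1. □
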